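# A Short Convergence Proof for Aligned Multi Objective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several convex objectives have a common minimizer, gradient descent can weight them at each step so as to maximize the local curvature. Efroni et al. showed that this method, `AMOOO`, approaches the minimizer at a constant speed and then converges linearly. Their analysis controls the self-concordance parameter of the weighted objective, which deteriorates as the weights become small. We replace that analysis by one linear differential inequality, which is preserved under averaging. The resulting proof takes under a page and uses only calculus and elementary linear algebra. It recovers their theorem, after two necessary corrections to the printed constants. It also removes the dependence on the number of objectives and confirms their conjecture that no lower bound on the weights is needed.

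## 1 Introduction

Learning systems are often trained on several losses that a single model can minimize together. Efroni et al. [1] formalized this situation as *aligned multi-objective optimization* (AMOO). They proposed the `AMOOO` weighting rule, and their main theorem bounds its convergence rate in terms of the best curvature that weighting can achieve.

The difficulty is that the chosen weights guarantee curvature only at the current iterate. The proof in [1] handles this through the theory of self-concordant functions, together with a perturbation argument that keeps the weights away from zero. This raises a question: *how much of that machinery does the theorem need?*

We show that the definitions suffice. Along a line, the curvature of each objective decays at most exponentially, so the same is true of every weighted average. Integrating this bound gives the progress of one gradient step. The complete proof is in Appendices B.1 and B.2.

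## 2 Aligned Multi Objective Optimization

Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex $C^3$ functions with a common minimizer $x_\star$. Write $\Delta_m$ for the probability simplex and $\Delta_{m,\alpha}$ for its subset on which all coordinates are at least $\alpha$. For $w\in\Delta_m$, let $f_w=\sum_i w_if_i$. Norms are Euclidean for vectors and spectral for matrices.

**The Algorithm.** Given a weight floor $\alpha$, `AMOOO-GD` iterates

$$
w_k\in\arg\max_{w\in\Delta_{m,\alpha}}\lambda_{\min}\big(\nabla^2 f_w(x_k)\big),
\qquad
x_{k+1}=x_k-\frac1{2\beta}\nabla f_{w_k}(x_k),
\tag{1}
$$

where $\beta$ is the smoothness parameter. Throughout, $r_k:=\|x_k-x_\star\|$.

**The Small-Weight Example.** In one dimension, self-concordance reads $|f'''|\le 2M_f(f'')^{3/2}$. Giving $f$ a weight $\varepsilon$ multiplies the left side by $\varepsilon$ and the right side by $\varepsilon^{3/2}$, so the parameter grows to $M_f/\sqrt\varepsilon$. This is the reason for the floor in [1]. However, if also $f''\le\beta$, then

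$$|f'''|\le 2M_f\sqrt\beta\, f''.$$

This weaker inequality survives nonnegative weighting and summation with the same constant, and it is all we need.

## 3 Adaptive Strong Convexity & Convergence of `AMOOO`

The rate is governed by the following quantity from [1].

**Definition 1 (Optimal Adaptive Strong Convexity).**
$$\mu_\star:=\inf_{x\in\mathbb R^n}\ \max_{w\in\Delta_m}\ \lambda_{\min}\big(\nabla^2 f_w(x)\big).$$

The hypotheses on the objectives below are those of [1], and are spelled out in Appendix B.1. The algorithm of [1] is the case $\alpha=\mu_\star/(8m\beta)$.

**Theorem 2 (Two-Phase Convergence of `AMOOO-GD`).** *Let the $f_i$ be $\beta$-smooth and $M_f$-self-concordant, with common minimizer $x_\star$ and $\mu_\star>0$. Run (1) with any floor $0\le\alpha\le\mu_\star/(8m\beta)$. Fix $R,\gamma>0$ such that*

$$3M_f\sqrt\beta\,R\le1,\qquad \gamma\le\frac{7\mu_\star}{32\beta},$$

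*and let $k_0:=\max\{0,\lceil (r_0-R)/(\gamma R)\rceil\}$. Then*

$$
r_k\le
\begin{cases}
(1-\gamma)^{k-k_0}\,R & k\ge k_0,\\[2pt]
r_0-k\gamma R & k<k_0.
\end{cases}
\tag{2}
$$

**Recovering the original guarantee.** For $M_f>0$, take $R=\sqrt{\mu_\star}/(3M_f\sqrt m\,\beta)$ and $\gamma=\mu_\star/(8\beta)$. These are admissible because $\mu_\star\le\beta$. Theorem 2 becomes

$$
r_k\le
\begin{cases}
\Big(1-\dfrac{\mu_\star}{8\beta}\Big)^{k-k_0}\dfrac{\sqrt{\mu_\star}}{3M_f\sqrt m\,\beta} & k\ge k_0,\\[10pt]
r_0-k\,\dfrac{\mu_\star^{3/2}}{24M_f\sqrt m\,\beta^2} & k<k_0,
\end{cases}
\tag{3}
$$

with

$$k_0=\max\Big\{0,\ \Big\lceil 8\big(3r_0M_f\sqrt m\,\beta^2-\beta\sqrt{\mu_\star}\big)\big/\mu_\star^{3/2}\Big\rceil\Big\}.$$

This is the main theorem of [1], with the exponent $(k-k_0)/2$ improved to $k-k_0$ and with the following two corrections.

**The printed constants.** The arXiv text of [1] has $\beta$ in place of $\beta^2$ in the second line of (3). It also sets $k_0=\lceil(3r_0M_f\sqrt m\,\beta^2-\beta)/\mu_\star^{3/2}\rceil$. With these constants, both branches of the bound are false.

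To see this, take $m=1$, $f_1(a,b)=c(a^2+b^2/2)$ and $x_0=(0,3/2)$. Then $\mu_\star=c$, $\beta=2c$ and $r_1=9/8$. A quadratic is self-concordant with any parameter, so we may take $M_f=1/(6\sqrt c)$. The printed radius is then $1$, the printed decrement is $c/8$, and the printed $k_0$ is $\lceil3-2/\sqrt c\,\rceil$.

- For $c=1$ we get $k_0=1$, and the first branch asserts $r_1\le1$.
- For $c=4$ we get $k_0=2$, and the second branch asserts $r_1\le1$.

These are slips in the final substitution of [1]. Carrying out that substitution gives the radius in (3) and the decrement $\mu_\star^{3/2}/(48M_f\sqrt m\,\beta^2)$, which is half of ours. Thus (3) improves, in both phases, on the bound that their argument yields.

**Removing the floor and the dependence on $m$.** Theorem 2 allows $\alpha=0$, which confirms the conjecture in [1, Section 3.1] that the floor is an artifact of the analysis. It also allows $R=1/(3M_f\sqrt\beta)$, which exceeds the radius in (3) by the factor $\sqrt{m\beta/\mu_\star}$. With this radius and the largest admissible $\gamma$, linear convergence starts within $\lceil14M_f\beta^{3/2}r_0/\mu_\star\rceil$ steps, whatever the number of objectives.

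### 3.1 Approximate Hessians

The implementation in [1] optimizes over the whole simplex and replaces each Hessian by its diagonal. Their Section 3.1 bounds the resulting loss of curvature. Since our analysis needs no floor, that bound turns into a convergence guarantee.

**Proposition 3.** *Let the objectives be as in Theorem 2. Let $A_{i,k}$ be symmetric matrices with $\|A_{i,k}-\nabla^2f_i(x_k)\|\le\varepsilon<\mu_\star/2$. In (1), choose instead*
$$w_k\in\arg\max_{w\in\Delta_m}\lambda_{\min}\Big(\sum_iw_iA_{i,k}\Big).$$
*Then (2) holds for every $R>0$ with $3M_f\sqrt\beta R\le 1$ and every $0<\gamma\le(\mu_\star-2\varepsilon)/(4\beta)$.*

## 4 Conclusion

We proved the convergence of `AMOOO` by applying smoothness to each objective before taking the weighted sum. In this order, the weighted objective never needs to be treated as a self-concordant function. The proof becomes elementary, and the floor and the factor $\sqrt m$ disappear. We have not addressed whether the resulting length of the first phase is optimal.

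## Appendix A. Related Work

### A.1 Analyses of Aligned Objectives

The setting, the algorithm, the parameter $\mu_\star$ and the two-phase form of the guarantee are due to [1]. The table lists the ingredients of their proof and what replaces each one here.

| Ingredient in [1] | In this paper |
|---|---|
| Nesterov's lower bound for self-concordant functions, and an estimate of its function $\omega$ | The inequality $q'\ge-Lq$ |
| The sum rule for self-concordant functions, extended by induction | Adding linear inequalities |
| Rounding the weights in $\ell_1$ and applying Weyl's theorem | Discarding a positive semidefinite term |
| Bounding the gradient norm by the optimality gap | $H^2\preceq\beta H$ when $0\preceq H\preceq\beta I$ |
| A rational recursion for $r_k^2$, estimated in two regimes | $r_{k+1}\le r_k-\gamma\min\{r_k,R\}$ |

The expanded proceedings version [2] calls the method `CAMOO` and adds a second method, `PAMOO`. Our comparison and our remarks on constants concern the text of [1]. We have not checked them against [2], where the constants may already be corrected.

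Kretzu et al. [3] drop self-concordance and the curvature assumption. They analyze other algorithms and obtain sublinear bounds on the largest optimality gap, so their results do not give Theorem 2. We know of no earlier proof of the theorem that avoids the self-concordance of the weighted objective.

### A.2 Generalized Self-Concordance and Gradient Descent

The individual tools we use are known. Bounding the third derivative linearly by the second, and integrating along a segment, is the method of Bach [4]. He also used it to show that stochastic gradient descent adapts to local curvature [5]. Sun and Tran-Dinh record that smooth self-concordant functions satisfy such a bound [6, Proposition 4(b)], and that positive combinations preserve it [6, Proposition 1].

Writing a gradient step through an averaged Hessian is classical; see [7] or the Hessian proof of Theorem 3.6 in [8]. The inequality $H^2\preceq\beta H$ is the matrix form of co-coercivity. Our contribution is to combine these facts for weights that change with the iterate. We derive everything we need below.

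## Appendix B. Proofs of Theoretical Results

### B.1 Assumptions & Consequences

Both assumptions are imposed for every $i$ and all $x,y,u\in\mathbb R^n$.

**Assumption 1 (Smoothness).** $f_i(y)\le f_i(x)+\nabla f_i(x)^\top(y-x)+\frac\beta2\|y-x\|^2$.

**Assumption 2 (Self-concordance).** $\nabla^3f_i(x)[u,u,u]\le2M_f\big(u^\top\nabla^2f_i(x)u\big)^{3/2}$.

Convexity and a second-order expansion in Assumption 1 give $0\preceq\nabla^2f_i\preceq\beta I$. Alignment gives $\nabla f_i(x_\star)=0$. Averaging, for every $w\in\Delta_m$,

$$0\preceq\nabla^2f_w\preceq\beta I,\qquad\nabla f_w(x_\star)=0.\tag{4}$$

In particular, $\mu_\star\le\beta$.

### B.2 Proof of Theorem 2

We first bound the progress of a single step, for arbitrary weights.

**Lemma 4 (One Step).** *Let $w\in\Delta_m$, and suppose that $\nabla^2f_w(x)\succeq\mu I$ at the point $x$, where $\mu>0$. Let $R>0$ satisfy $3M_f\sqrt\beta R\le1$. Put $r=\|x-x_\star\|$ and $x^+=x-\nabla f_w(x)/(2\beta)$. Then*

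$$\|x^+-x_\star\|\le r-\frac{\mu}{4\beta}\min\{r,R\}.$$

*Proof.* If $r=0$, then $x^+=x_\star$ by (4). Otherwise set $u=(x-x_\star)/r$, $\rho=\min\{r,R\}$ and $L=2M_f\sqrt\beta$, so that $L\rho\le2/3$. Consider the curvatures along the segment from $x$ to $x_\star$:

$$q_i(s)=u^\top\nabla^2f_i(x-su)\,u\in[0,\beta],\qquad q=\sum_iw_iq_i.$$

Assumption 2 gives $-q_i'\le2M_f\,q_i^{3/2}\le Lq_i$, and averaging gives $-q'\le Lq$. Hence $e^{Ls}q(s)$ is nondecreasing, and $q(s)\ge\mu e^{-Ls}\ge\mu(1-Ls)$ for $s\ge0$.

Let $H=\frac1r\int_0^r\nabla^2f_w(x-su)\,ds$. Since $q\ge0$,

$$r\,u^\top Hu=\int_0^rq(s)\,ds\ \ge\ \int_0^\rho\mu(1-Ls)\,ds\ \ge\ \frac23\mu\rho.\tag{5}$$

By (4) and the fundamental theorem of calculus, $\nabla f_w(x)=rHu$. Also by (4), the eigenvalues of $H$ lie in $[0,\beta]$, so $H^2\preceq\beta H$. Therefore

$$
\begin{aligned}
\|x^+-x_\star\|^2
&=r^2\,u^\top\Big(I-\frac H\beta+\frac{H^2}{4\beta^2}\Big)u
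\ \le\ r^2-\frac{3}{4\beta}\,r^2\,u^\top Hu\\
&\overset{(5)}{\le}\ r^2-\frac{\mu}{2\beta}\,r\rho
\ \le\ \Big(r-\frac{\mu\rho}{4\beta}\Big)^2.
\end{aligned}
$$

The last bracket is nonnegative because $\mu\le\beta$ and $\rho\le r$. Taking square roots finishes the proof. ∎

*Proof of Theorem 2.* By Definition 1, some $w\in\Delta_m$ has $\nabla^2f_w(x_k)\succeq\mu_\star I$. Since $m\alpha\le1/8$, the vector $v=(1-m\alpha)w+\alpha\mathbf 1$ lies in $\Delta_{m,\alpha}$ and satisfies $v\ge\frac78w$ coordinatewise. All the Hessians are positive semidefinite, so $\nabla^2f_v(x_k)\succeq\frac78\mu_\star I$. The same bound then holds for the maximizer $w_k$. Lemma 4 with $\mu=\frac78\mu_\star$ gives

$$r_{k+1}\le r_k-\gamma\min\{r_k,R\}.\tag{6}$$

So $r_k$ never increases, and it drops by at least $\gamma R$ whenever it exceeds $R$. By induction,

$$r_k\le\max\{R,\ r_0-k\gamma R\}.$$

For $k<k_0$ this maximum equals $r_0-k\gamma R$, which is the second line of (2). For $k\ge k_0$ it equals $R$, and (6) becomes $r_{k+1}\le(1-\gamma)r_k$. This gives the first line. ∎

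### B.3 Proof of Proposition 3

For every $w\in\Delta_m$,

$$-\varepsilon I\ \preceq\ \sum_iw_iA_{i,k}-\nabla^2f_w(x_k)\ \preceq\ \varepsilon I.$$

By the left inequality and Definition 1, the maximum that defines $w_k$ is at least $\mu_\star-\varepsilon$. The right inequality then gives $\nabla^2f_{w_k}(x_k)\succeq(\mu_\star-2\varepsilon)I$. Lemma 4 with $\mu=\mu_\star-2\varepsilon$ yields (6), and (2) follows as above. ∎
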